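# Attainable Error Exponents in Fixed-Budget Pure Exploration with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget pure exploration with $K$ arms, an arbitrary class of mean vectors and an arbitrary loss on answers. No algorithm is best on all instances in this setting, so the basic question is which guarantees can hold together. Given a function $H$, is there one algorithm whose loss exceeds $\varepsilon$ with probability about $\exp(-T/H(\mu,\varepsilon))$, for every instance $\mu$ and every accuracy $\varepsilon$?

We answer this question through a one-shot condition, which extends the oracle rate of Komiyama, Tsuchiya and Honda. The condition is necessary. It is also sufficient, up to a factor $2$ in the exponent when the correct answer is unique, and up to a factor $O(\log^2K)$ in general. The algorithms do not know $\varepsilon$, have explicit finite-budget bounds, and run in polynomial time given a solver for the one-shot problem. The factor $\log^2K$ is unavoidable. As a consequence, the worst-case fixed-budget and fixed-confidence complexities of every unstructured identification problem agree up to $O(\log^2K)$, and this is tight.

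## 1 Introduction

In pure exploration, a learner samples noisy arms and then returns an answer, such as a good arm, a matching or an equilibrium. In the fixed-confidence setting, one theory covers all problems with finitely many answers. The optimal coefficient of $\ln(1/\delta)$ in the sample complexity is the value of a one-shot game, and tracking the optimal allocation of that game attains it [6, 9].

The fixed-budget setting has no comparable theory. Algorithms are usually designed one problem at a time [1, 3, 14, 15, 18]. The search for a single optimal complexity [19] has ended in impossibility results: a smaller error on one instance can force a larger error on another [4, 5, 10]. What remains is to describe the trade-offs that are possible.

Komiyama, Tsuchiya and Honda [17] gave a necessary condition for best-arm identification. It describes an oracle that sees the final empirical means before it allocates any samples. Their attainable rate is a different quantity, a limit of optimization problems over ever more batches. They left open how far it can fall below the oracle rate. For general problems, to our knowledge, no relation between the two was known beyond necessity.

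Approximate identification adds two difficulties. Many answers may be acceptable, so a vote among several runs need not select an acceptable one. Also, a fixed-budget learner is usually not told the accuracy $\varepsilon$ at which it will be judged. Guarantees for all $\varepsilon$ at once are known for particular problems [21], while the generic reduction from fixed confidence in [2] assumes a unique best arm.

Our contributions are (i) an $\varepsilon$-agnostic algorithm that comes within a factor $O(\log^2K)$ of the oracle on every problem, (ii) a simpler algorithm that comes within a factor $2$ when the correct answer is unique, and (iii) applications to combinatorial problems and Nash equilibria. Appendix F extends the method to finite model classes with arbitrary observations.

On the lower-bound side, we prove that the oracle condition is necessary for every problem. We also exhibit a problem on which every algorithm loses a factor $\Omega(\log^2K)$. The largest possible gap between the oracle and real algorithms is therefore $\Theta(\log^2K)$.

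These results concern the coefficient of $\ln(1/\delta)$ in the budget. Our bounds also contain an additive term that does not depend on $\delta$, and we make no optimality claim for that term.

## 2 Preliminaries

**Model.** There are $K$ arms with an unknown mean vector $\mu$ in a known set $\mathcal M\subseteq[0,1]^K$. A pull of arm $x$ returns $\mu_x+\xi$, where the noise is independent of the past and satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. After at most $T$ adaptive pulls, the learner returns an answer $\hat z_T$ in a compact metric space $\mathcal Z$, which may be finite.

**$\varepsilon$-good answers.** The loss $\ell(\mu,z)\ge0$ is lower semicontinuous in $z$ and otherwise arbitrary. An answer $z$ is *$\varepsilon$-good* for $\mu$ if $\ell(\mu,z)\le\varepsilon$, and *$\varepsilon$-bad* otherwise.

**Designs and profiles.** A *design* is a probability vector $w$ on the arms, and $\|v\|_w^2=\sum_xw_xv_x^2$. A *profile* is a function $H:\mathcal M\times[0,\infty)\to(0,\infty]$. The value $\infty$ imposes no requirement, so profiles also cover guarantees at a single accuracy.

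**Definition 1.** A profile $H$ is *achievable* if some sequence of algorithms satisfies, under standard Gaussian noise,
$$\limsup_{T\to\infty}\frac1T\ln\mathbb P_\mu\big(\ell(\mu,\hat z_T)>\varepsilon\big)\le-\frac1{H(\mu,\varepsilon)}\qquad\text{for all }\mu\in\mathcal M,\ \varepsilon\ge0 .$$
It is *certifiable* if for every $q\in[0,1]^K$ there are a design $w(q)$ and an answer $z(q)$ such that, for all $\mu\in\mathcal M$ and $\varepsilon\ge0$,
$$\ell(\mu,z(q))>\varepsilon\quad\Longrightarrow\quad\tfrac12\|q-\mu\|_{w(q)}^2\ge\frac1{H(\mu,\varepsilon)} .\tag{1}$$

We call $(w(q),z(q))$ the *certificate* of $q$. The vector $q$ need not lie in $\mathcal M$. The triples $(q,w,z)$ satisfying (1) form a compact set, so the certificate map can be chosen Borel measurable. For best-arm identification, certifiability says that the oracle rate of [17] is at least $1$.

## 3 Tracking and halving for general losses

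### 3.1 From tracking to tracking with forgetting

The natural strategy is to sample according to $w(q)$, with $q$ the empirical mean. The empirical mean, however, is slow to recover from a misleading start, and it can keep selecting a poor design long afterwards. We use an estimate that gives more weight to recent samples.

It is convenient to spend the budget continuously over a time interval $[0,T]$.

**The sampler**, with parameter $\gamma\in(0,1)$. Each arm $x$ starts with an estimate $q_x=1/2$, a count $N_x=0$ and a credit $c_x=0$. While a design $w$ is being *run*, each $c_x$ grows at rate $w_x$. When $c_x$ reaches $1$, pull arm $x$, observe $Y$, and set in this order
$$c_x\leftarrow0,\qquad N_x\leftarrow N_x+1,\qquad q_x\leftarrow\operatorname{clip}_{[0,1]}\Big(q_x+\frac{Y-q_x}{1+\gamma N_x}\Big).$$
Simultaneous pulls are made in index order.

The total credit is $T$, so at most $T$ pulls occur. We write $q(t)$ and $w_t$ for the estimate and the design at time $t$. To *track* means to run $w_t=w(q(t))$, a design that changes only at pulls.

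### 3.2 Eliminating certificates

Define the *discrepancy* of a vector $q$ as $\|q-\mu\|_{w(q)}$. By (1), a vector with small discrepancy has a good answer. We will show that tracking spends most of its time at such vectors. It remains to select one of them.

The loss of an answer may be very expensive to estimate. The discrepancy of $q$, in contrast, can be estimated by running $w(q)$. We therefore eliminate vectors according to their discrepancy. Let $L=\lceil\log_2(2K+2)\rceil$ and $n=2^L$, and define
$$\phi(q)=\Big((w_x(q))_x,\ (w_x(q)q_x)_x,\ \textstyle\sum_xw_x(q)q_x^2\Big)\in\mathbb R^{2K+1}.$$

**Algorithm 1 (Track-and-Halve).** Use one sampler with $\gamma=1/2$ throughout, without restarting it.

1. Track for time $T/2$.
2. By Carathéodory's theorem, write the time average of $\phi(q(t))$ as $\sum_j\lambda_j\phi(q^j)$, a convex combination of at most $2K+2$ visited vectors. Make $\lfloor2n\lambda_j\rfloor$ copies of each $q^j$, and keep any $n$ copies as the active candidates.
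3. For each phase $k=1,\dots,L$:
   - Divide time $T/(2L)$ equally among the active candidates.
   - During the block of candidate $q^i$, run $w(q^i)$. Its score is the root mean square of $\|q^i-q(t)\|_{w(q^i)}$ over this block.
   - Keep the half of the candidates with the smallest scores.
4. Output $z(q^i)$ for the surviving candidate $q^i$.

Step 2 produces at least $2n-(2K+2)\ge n$ copies. The algorithm computes at most $T+1$ certificates and otherwise uses $\mathrm{poly}(K,T)$ arithmetic operations.

### 3.3 Instance-dependent performance guarantee

**Theorem 2 (every certifiable profile is nearly achievable).** Let $H$ be certifiable. For every $T\ge1$, $\mu\in\mathcal M$ and $\varepsilon\ge0$, Algorithm 1 satisfies
$$\mathbb P_\mu\big(\ell(\mu,\hat z_T)>\varepsilon\big)\le(e^2T)^K\exp\Big(-\frac{T}{160L^2H(\mu,\varepsilon)}\Big).$$
In particular, $160L^2H$ is achievable.

Thus the error is at most $\delta$ once $T\ge160L^2H(\mu,\varepsilon)\big(\ln(1/\delta)+K\ln(e^2T)\big)$. The algorithm receives neither $\varepsilon$ nor $\delta$.

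**Special case: a unique correct answer.** Here no elimination is needed. Let *Track-and-Vote* track for the whole budget and output the value that $z(q(t))$ took for the longest total time.

**Theorem 3.** Let $H$ be certifiable. If $\mu\in\mathcal M$ has exactly one $\varepsilon$-good answer, then Track-and-Vote satisfies
$$\mathbb P_\mu\big(\ell(\mu,\hat z_T)>\varepsilon\big)\le(e^2T)^{K/(2\gamma)}\exp\Big(-\frac{(1-\gamma)T}{2H(\mu,\varepsilon)}\Big).$$
If this uniqueness holds whenever $H(\mu,\varepsilon)<\infty$, then the choice $\gamma=T^{-1/2}$ shows that $2H$ is achievable.

For a fixed $\gamma$, Track-and-Vote does not need to know $T$.

**Two applications.** These theorems reduce the design of an algorithm to checking a deterministic inequality.

**Proposition 4.** The following profiles are certifiable, where $\varepsilon\in(0,1)$ and $H=\infty$ at all other accuracies.

(a) *Linear and combinatorial objectives.* Let $\mathcal Z\subset\mathbb R^K$ be finite with $|\mathcal Z|\ge2$. Let $\ell(\mu,z)=\max_{z'}\langle z'-z,\mu\rangle$, scaled so that $\ell\le1$ on $[0,1]^K$. With the convention $0/0=0$, put
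$$V(S)=\min_w\max_{z,z'\in S}\sum_x\frac{(z_x-z'_x)^2}{w_x},\qquad\rho(\mu,\varepsilon)=\sup_{s\ge\varepsilon}\frac{V(\{z:\ell(\mu,z)\le s\})}{s^2}.$$
The profile is $H(\mu,\varepsilon)=72\log_2^2(4/\varepsilon)\,\rho(\mu,\varepsilon)$.

(b) *Nash equilibria.* Consider a game with $N$ players and $A$ actions each, with one arm for each of its $K=NA^N$ payoffs. An answer assigns a mixed strategy to each player, and its loss is the largest gain from a unilateral deviation. The profile is $H(\mu,\varepsilon)=8NA/\varepsilon^2$.

In (a), $\rho$ is the design quantity underlying the fixed-confidence algorithm of [7], here obtained for all $\varepsilon$ at once. In (b), Theorem 2 gives a coefficient of $\ln(1/\delta)$ of order $N^3A\log^2A/\varepsilon^2$. The exponential size of the game enters only through the additive term.

### 3.4 Proof roadmap

The analysis uses a single random variable, the *energy*
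$$\mathcal E=\int_0^T\|q(t)-\mu\|_{w_t}^2\,dt .$$
Lemma 8 shows that $\mathcal E$ has an exponential tail, however the designs are chosen. Everything after that is deterministic.

**Key idea: preserve a good majority.** After step 2, three quarters of the candidates have discrepancy at most a threshold determined by the energy (Lemma 9). Each phase preserves this property if the threshold is raised by an amount determined by the energy of that phase (Lemma 10). At the end, the survivor has squared discrepancy at most $80L^2\mathcal E/T$. The thresholds appear only in the analysis, which is why one run serves every $\varepsilon$. The proofs are in Appendices B and C.

## 4 Lower bounds

**Theorem 5 (necessity).** Every achievable profile is certifiable.

The next result shows that the factor $L^2$ in Theorem 2 is necessary. Consider the problem with $\mathcal M=[0,1]^K$, $\mathcal Z=[K]\cup\{\bot\}$ and
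$$\ell(\mu,x)=\big(\tfrac12-\mu_x\big)_+,\qquad\ell(\mu,\bot)=\big(\bar\mu-\tfrac12\big)_+,\qquad\bar\mu=\tfrac1K\textstyle\sum_x\mu_x .\tag{2}$$
The learner must either name a high arm or declare that the average is low.

**Theorem 6 (the gap is $\log^2K$).** Let $K\ge16$ and $J=\lceil\log_2(K/8)\rceil$. In problem (2), the profile $2/\varepsilon^2$ is certifiable. However, every achievable profile satisfies $\sup_\mu H(\mu,1/4)\ge J^2/12$.

**Connection to fixed confidence.** Let $\mathcal M=[0,1]^K$ and let $\mathcal Z$ be finite. Define
$$c(q,z,\varepsilon)^{-1}=\max_w\ \inf_{\mu:\,\ell(\mu,z)>\varepsilon}\tfrac12\|q-\mu\|_w^2 .$$
Then $\min_zc(q,z,\varepsilon)$ is the fixed-confidence characteristic time of $q$ [6]. Let $H_{\rm FC}(\varepsilon)$ be its supremum over $q$. Let $H_{\rm FB}(\varepsilon)$ be the infimum of all $h$ such that the profile equal to $h$ at accuracy $\varepsilon$, and to $\infty$ elsewhere, is achievable.

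**Corollary 7.**

(a) *Known accuracy.* We have $H_{\rm FC}(\varepsilon)\le H_{\rm FB}(\varepsilon)\le160L^2H_{\rm FC}(\varepsilon)$. In problem (2) with $\varepsilon=1/4$, the ratio is at least $J^2/384$.

(b) *Unknown accuracy.* Consider the profile equal to $h_j$ at accuracy $2^{-j}$ for each $j\ge1$, and to $\infty$ elsewhere. If it is achievable, then
$$\text{every }q\text{ has a single answer }z\text{ with }c(q,z,2^{-j})\le h_j\text{ for all }j.\tag{3}$$
Conversely, (3) implies that the profile $160L^2j(j+1)h_j$ is achievable.

Up to logarithmic factors, the only cost of not knowing $\varepsilon$ is therefore that the same answer must be certified at every accuracy. Appendix E gives an example where this cost is real.

**Proof strategy.** For Theorem 5, we run the algorithm on the instance $q$ and extract a certificate from its behavior. For Theorem 6, we run it in an environment where each mean falls by $1/J$ whenever that arm's pull count doubles. This environment is close to a stationary one, yet any arm sampled long enough to be verified has become bad. The proofs are in Appendices D and E.

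## 5 Conclusions

A one-shot condition determines which fixed-budget error exponents can hold together, for every bounded class of Gaussian mean vectors and every lower semicontinuous loss on a compact answer space. It is accurate within a factor $2$ for unique answers. In general, its largest gap is $\Theta(\log^2K)$.

We do not know whether the factor $2$ is optimal over all unique-answer problems. It also remains to determine when the additive term can be reduced, and for which problems certificates can be computed efficiently.

# Appendix

## A Related work

**Optimal fixed-budget exponents.** The closest work is [17]. Theorem 5 extends its change-of-measure argument to general losses and to all accuracies at once. Our main contribution is the converse. The results in [4, 5, 10] show that particular profiles are not achievable. Khair and Komiyama [16] study the optimality of Successive-Rejects-type algorithms for best-arm identification. We do not claim to improve sharp constants for that particular problem.

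**Reductions from fixed confidence.** The reduction in [2] requires a unique best arm and a fixed-confidence algorithm with a finite-time stopping guarantee. Its exponent scales as $T/\log T$ and depends on that guarantee. Theorems 2 and 3 require no existing algorithm, have exponents linear in $T$, and come with a matching necessary condition. When a good finite-time algorithm is available, [2] can have a smaller additive term.

**Estimation to decisions.** Producing candidate models by online estimation and then testing them is due to Foster, Golowich and Han [8]. They test about $\ln(1/\delta)$ candidates separately, which makes the budget quadratic in $\ln(1/\delta)$. We compress the candidates to a number independent of $\delta$, share one estimator among all tests, and eliminate adaptively. Our estimator is a least-mean-squares filter with decreasing steps. Lemma 8 is in the spirit of the energy bounds in [13].

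**Finding one of many good arms.** Halving is due to [14]. Analyses that allow a small loss of quality at each scale appear in [12, 21]. Gong and Sellke [11] proved a $T/\log^2T$ exponent for infinite-armed bandits using slowly declining rewards. Theorem 6 adapts their idea to finitely many arms. All the arguments we need are proved below.

## B Proofs of Theorems 2 and 3

### B.1 Warmup: the energy bound and unique answers

**Lemma 8.** Suppose the designs are piecewise constant and are chosen from past observations. Then
$$\mathbb E\exp\big(\tfrac{1-\gamma}2\mathcal E\big)\le(e^2T)^{K/(2\gamma)} .$$

*Proof.* Write $u_x=q_x-\mu_x$. Consider the $s$-th pull of an arm, with error $u$ before the update and $u'$ after it. Let $\eta=1/(1+\gamma s)$. Clipping cannot increase the error, so $|u'|\le|(1-\eta)u+\eta\xi|$.

Let $g$ be an independent standard Gaussian. We use $e^{v^2/2}=\mathbb E_ge^{gv}$, then the noise assumption, and then the Gaussian integral $\mathbb E_ge^{bg+\eta g^2/2}=(1-\eta)^{-1/2}e^{b^2/(2(1-\eta))}$. This gives
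$$\mathbb E_\xi\exp\Big(\frac{u'^2}{2\eta}\Big)\le\mathbb E_g\exp\Big(\frac{(1-\eta)u}{\sqrt\eta}g+\frac\eta2g^2\Big)=\Big(1+\frac1{\gamma s}\Big)^{1/2}\exp\Big(\frac{\gamma s}2u^2\Big).\tag{4}$$

Let $S$ be the sum, over all pulls so far, of the squared error of the pulled arm just before its update. Define
$$\Phi=\frac{1-\gamma}2S+\frac12\sum_x(1+\gamma N_x)u_x^2-\frac12\sum_x\sum_{s=1}^{N_x}\ln\Big(1+\frac1{\gamma s}\Big).$$
Since $(1-\gamma)+\gamma s=1+\gamma(s-1)$, inequality (4) shows that $e^\Phi$ is a supermartingale indexed by the pulls. Initially $\Phi\le K/8$, and there are at most $T$ pulls. Hence $\mathbb Ee^\Phi\le e^{K/8}$ at time $T$.

The error of an arm is constant between its pulls, and the arm gains exactly one unit of credit before each pull. Therefore $\mathcal E=S+\sum_xc_xu_x^2$ at time $T$, where $c_x\le1$. It follows that
$$\frac{1-\gamma}2\mathcal E\le\Phi+\frac{K(1+\ln T)}{2\gamma}.$$
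Exponentiate, take expectations and use $K/8\le K/(2\gamma)$. ∎

*Proof of Theorem 3.* If the output is $\varepsilon$-bad, then the unique $\varepsilon$-good answer was held for time at most $T/2$. For the remaining time, (1) gives $\frac12\|q(t)-\mu\|_{w_t}^2\ge1/H(\mu,\varepsilon)$. Thus $\mathcal E/2\ge T/(2H(\mu,\varepsilon))$. Apply Markov's inequality and Lemma 8. With $\gamma=T^{-1/2}$, the prefactor is $e^{o(T)}$. ∎

### B.2 Analysis of the shortlist and the phases

Split the energy as $\mathcal E=\mathcal E_0+\mathcal E_1+\dots+\mathcal E_L$, where $\mathcal E_0$ comes from step 1 and $\mathcal E_k$ from phase $k$. Let $d_i=\|q^i-\mu\|_{w(q^i)}$.

**Lemma 9.** At most a quarter of the $n$ initial candidates have $d_i>4\sqrt{\mathcal E_0/T}$.

*Proof.* For every $\mu$, the quantity $\|q-\mu\|_{w(q)}^2$ is a linear function of $\phi(q)$. Hence $\sum_j\lambda_jd_j^2=2\mathcal E_0/T$. The vector $q^j$ has at most $2n\lambda_j$ copies, so the mean of $d_i^2$ over the candidates is at most $4\mathcal E_0/T$. At most a quarter of them can exceed four times this bound. ∎

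**Lemma 10.** Suppose that at most a quarter of the initial candidates have $d_i>a_0$. Suppose that in each phase $k$ the scores $\hat d_i$ are such that the mean of $(\hat d_i-d_i)^2$ over the active candidates is at most $s_k^2/8$, where $s_k\ge0$. Then the survivor has $d_i\le a_0+2\sum_{k=1}^Ls_k$.

*Proof.* Let $a_k=a_{k-1}+2s_k$. We show by induction that, after phase $k$, at most a quarter of the active candidates have $d_i>a_k$.

Let $m$ candidates enter phase $k$. Call one *accurate* if $|\hat d_i-d_i|\le s_k$. At most $m/8$ are inaccurate, and at most $m/4$ have $d_i>a_{k-1}$. So at least $5m/8$ candidates have score at most $a_{k-1}+s_k$. In particular, all $m/2$ retained candidates do.

Every accurate retained candidate therefore has $d_i\le a_k$. The exceptions number at most $m/8$, which is a quarter of those retained. After phase $L$ only one candidate remains, so there is no exception. ∎

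### B.3 Proof of Theorem 2

In phase $k$, let $r_i$ be the root mean square of $\|q(t)-\mu\|_{w(q^i)}$ over the block of candidate $i$. The triangle inequality, first for $\|\cdot\|_{w(q^i)}$ and then for root mean squares, gives $|\hat d_i-d_i|\le r_i$.

The phase lasts $T/(2L)$ and its blocks have equal length, so the mean of $r_i^2$ is $2L\mathcal E_k/T$. Lemma 10 therefore applies with $a_0=4\sqrt{\mathcal E_0/T}$ and $s_k=4\sqrt{L\mathcal E_k/T}$. By Cauchy–Schwarz, the survivor satisfies
$$d_i^2\le\frac1T\Big(4\sqrt{\mathcal E_0}+8\sqrt L\sum_{k=1}^L\sqrt{\mathcal E_k}\Big)^2\le\frac{(16+64L^2)\,\mathcal E}T\le\frac{80L^2\mathcal E}T .\tag{5}$$

If the output is $\varepsilon$-bad, then (1) gives $d_i^2\ge2/H(\mu,\varepsilon)$. Hence $\mathcal E/4\ge T/(160L^2H(\mu,\varepsilon))$. Lemma 8 with $\gamma=1/2$ gives $\mathbb Ee^{\mathcal E/4}\le(e^2T)^K$, and Markov's inequality completes the proof. ∎

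## C Proof of Proposition 4

**(a)** We use a peeling argument like the one in [7]. Let $z^0=z(q)$ maximize $\langle z,q\rangle$. For $j\ge0$, put $s_j=2^{-j}$ and $Z_j=\{z:\ell(q,z)\le s_j\}$, and let $w^j$ attain $V(Z_j)$. Take
$$w(q)=\sum_{j\ge0}\frac{w^j}{(j+1)(j+2)} .$$

Suppose that $\ell(\mu,z^0)>\varepsilon$. Call $j$ *accurate* if $|\langle z-z^0,\mu-q\rangle|\le s_j/2$ for all $z\in Z_j$. We claim that if all indices below $j$ are accurate, then
$$\ell(\mu,z^0)\le s_j\qquad\text{and}\qquad\ell(\mu,z)\le3s_j\ \text{ for all }z\in Z_j .\tag{6}$$

For $j=0$, this follows from $\ell\le1$. Let $j\ge1$. If $z\in Z_i\setminus Z_{i+1}$ with $i<j$, then $\langle z-z^0,\mu\rangle<-s_i/2+s_i/2=0$. If $z\in Z_j\subseteq Z_{j-1}$, then $-2s_j\le\langle z-z^0,\mu\rangle\le s_j$. These two facts give (6).

Since $\ell(\mu,z^0)>\varepsilon$, there is a first inaccurate index $j$. By (6), it satisfies $s_j>\varepsilon$ and $V(Z_j)\le9s_j^2\rho(\mu,\varepsilon)$. By Cauchy–Schwarz,
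$$\frac{s_j^2}4<V(Z_j)\,\|q-\mu\|_{w^j}^2\le9s_j^2\rho(\mu,\varepsilon)\,(j+2)^2\,\|q-\mu\|_{w(q)}^2 .$$
As $j+2\le\log_2(4/\varepsilon)$, this is (1).

**(b)** Let $z=z(q)$ be a Nash equilibrium of the game $q$. The design draws a player $i$ and an action $a_i$ uniformly, draws $a_{-i}$ from $z_{-i}$, and selects player $i$'s payoff at $(a_i,a_{-i})$.

By Jensen's inequality, the expected payoff of any action against $z_{-i}$ differs between $q$ and $\mu$ by at most $\sqrt{NA}\,\|q-\mu\|_{w(q)}$. Hence $\ell(\mu,z)\le2\sqrt{NA}\,\|q-\mu\|_{w(q)}$, which implies (1). ∎

## D Proof of Theorem 5

We may assume that the algorithm makes exactly $T$ pulls, of arms $x_1,\dots,x_T$.

**Lemma 11.** Under $\mathbb P_0$, let the $t$-th observation be $m_t+\xi_t$. Here $\xi_t$ is independent standard Gaussian noise, and $m_t\in[0,1]$ is determined by the past and by $x_t$. Fix $\mu\in[0,1]^K$, and let $F$ be an event on which $\frac12\sum_t(m_t-\mu_{x_t})^2\le cT$. Then
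$$\mathbb P_\mu(F)\ge\big(\mathbb P_0(F)-T^{-1/2}\big)\exp(-cT-T^{3/4}).$$

*Proof.* Put $b_t=m_t-\mu_{x_t}$. The log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_\mu$ is $\frac12\sum_tb_t^2+\sum_tb_t\xi_t$. Under $\mathbb P_0$, the second sum has mean zero and variance at most $T$, so it exceeds $T^{3/4}$ with probability at most $T^{-1/2}$. Change measure on the rest of $F$. ∎

Let $H$ be achievable and fix $q$. For $\mu\in\mathcal M$, $\varepsilon\ge0$ and $\beta>0$, define the closed set
$$C(\mu,\varepsilon,\beta)=\Big\{(w,z):\ \ell(\mu,z)\le\varepsilon\ \text{ or }\ \tfrac12\|q-\mu\|_w^2\ge\frac1{H(\mu,\varepsilon)}-\beta\Big\}.$$

Let $W_T$ be the vector of empirical sampling proportions, and let $F$ be the event that $(W_T,\hat z_T)\notin C(\mu,\varepsilon,\beta)$. Lemma 11 with $m_t=q_{x_t}$ gives
$$\mathbb P_q(F)\le T^{-1/2}+\exp\Big(\frac T{H(\mu,\varepsilon)}-\beta T+T^{3/4}\Big)\,\mathbb P_\mu\big(\ell(\mu,\hat z_T)>\varepsilon\big).$$
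By achievability, the right-hand side tends to zero.

A union bound now shows that any finitely many of the sets $C(\mu,\varepsilon,\beta)$ have a common point. The space of pairs $(w,z)$ is compact, so all of them have a common point. That point satisfies (1). ∎

## E Proofs of Theorem 6 and Corollary 7

### E.1 Proof of Theorem 6

**Step 1: certificates.** If $q_x\ge1/2$ for some $x$, answer $x$ and put all the weight on $x$. Then $\ell(\mu,x)>\varepsilon$ implies $|q_x-\mu_x|>\varepsilon$. Otherwise, answer $\bot$ and use the uniform design. Then $\ell(\mu,\bot)>\varepsilon$ implies $\|q-\mu\|_w\ge\bar\mu-\bar q>\varepsilon$. So the profile $2/\varepsilon^2$ is certifiable.

**Step 2: a declining environment.** Fix an algorithm and put $s_0=8T/K$, so that $T\le2^Js_0<2T$. The *level* of the $s$-th pull of an arm is the least $j\ge0$ with $s\le2^js_0$. Levels lie in $\{0,\dots,J\}$. Under $\mathbb P_0$, a pull of level $j$ has mean $1-j/J$.

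Let $N_x$ be the final pull count of arm $x$. Let $j_x$ be the level of its last pull, with $j_x=0$ if it is never pulled. Define a vector $\hat\mu$ from the transcript by
$$\hat\mu_x=0\ \text{ if }\hat z_T=x,\qquad\hat\mu_x=1-j_x/J\ \text{ otherwise}.$$

**Step 3: the output is bad for $\hat\mu$.** If the output is an arm, its loss is $1/2$. Fewer than $T/s_0=K/8$ arms have $j_x\ge1$. So if the output is $\bot$, the average of $\hat\mu$ exceeds $7/8$ and the loss exceeds $3/8$. In both cases $\ell(\hat\mu,\hat z_T)>1/4$.

**Step 4: $\hat\mu$ explains the transcript well.** Let $x$ be an arm other than the output. For $1\le k\le j_x$, it has at most $2^{j_x-k}s_0\le2^{1-k}N_x$ pulls of level $j_x-k$. Each of these has a mean that differs from $\hat\mu_x$ by $k/J$.

If the output is an arm, then for $1\le k\le J$ it has at most $2^{J-k}s_0\le2^{1-k}T$ pulls of level $J-k$. Again the difference is $k/J$.

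All other pulls have difference zero. Since $\sum_{k\ge1}k^22^{1-k}=12$,
$$\frac12\sum_t(m_t-\hat\mu_{x_t})^2\le\frac6{J^2}\Big(\sum_xN_x+T\Big)=\frac{12T}{J^2}.$$

**Step 5: change of measure.** The vector $\hat\mu$ lies in the grid $\{0,1/J,\dots,1\}^K$. So some grid point $\mu$ has $\mathbb P_0(\hat\mu=\mu)\ge(J+1)^{-K}$. By Step 3, Step 4 and Lemma 11,
$$\mathbb P_\mu\big(\ell(\mu,\hat z_T)>\tfrac14\big)\ge\big((J+1)^{-K}-T^{-1/2}\big)\exp\Big(-\frac{12T}{J^2}-T^{3/4}\Big).$$
The grid does not depend on $T$, so one $\mu$ satisfies this for infinitely many $T$. Any profile achieved by the algorithms therefore has $H(\mu,1/4)\ge J^2/12$. ∎

### E.2 Proof of Corollary 7

For (a), the profile equal to $h>0$ at accuracy $\varepsilon$ is certifiable exactly when $h\ge H_{\rm FC}(\varepsilon)$. Apply Theorems 5 and 2. In problem (2), Theorem 6 gives $H_{\rm FC}(1/4)\le32$ and $H_{\rm FB}(1/4)\ge J^2/12$.

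For (b), the necessity of (3) follows from Theorem 5. Conversely, take the answer $z$ given by (3), and mix the designs attaining $c(q,z,2^{-j})$ with weights $1/(j(j+1))$. This certifies the profile $j(j+1)h_j$, and Theorem 2 applies. ∎

### E.3 Not knowing the accuracy can be costly

Let $\mathcal M=[0,1]^K$, with two answers whose losses are
$$\ell(\mu,\mathrm{risky})=\big(\tfrac12-\min_x\mu_x\big)_+,\qquad\ell(\mu,\mathrm{safe})=\min\Big\{\tfrac14,\big(\min_x\mu_x-\tfrac12\big)_+\Big\}.$$
A learner that knows $\varepsilon=1/4$ answers "safe" and never errs.

Now suppose that (3) holds with $h_3<\infty$. At $q=(1,\dots,1)$, the safe answer is $1/8$-bad for $q$ itself, so the answer in (3) must be "risky". Every design gives some arm weight at most $1/K$. Setting that arm's mean to $0$ makes "risky" $1/4$-bad. Hence $h_2\ge2K$.

## F Extension to arbitrary observations

Let $\mathcal M$ be a finite class of at least two models. A model $M$ assigns an arbitrary distribution $M(x)$ to each query $x$ in a finite set. With $h^2(P,P')=1-\int\sqrt{dP\,dP'}$, define the pseudometric $D_w$ by
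$$D_w(Q,M)^2=\sum_xw_x\,h^2(Q(x),M(x)).$$
In this appendix, $n=2^L$ denotes the least power of two exceeding $32\ln|\mathcal M|$.

**Theorem 12.** Assign any design $w(Q)$ to each mixture $Q$ of models, measurably, and let $T$ be a multiple of $2Ln$. There is an algorithm that makes $T$ queries and returns a mixture $\hat Q$ such that, for every true model $M$ and every $\delta\in(0,1)$,
$$\mathbb P_M\Big(D_{w(\hat Q)}(\hat Q,M)^2>\frac{80L^2\ln(|\mathcal M|/\delta)}T\Big)\le\delta .$$

*Proof.* Run Algorithm 1 in discrete time, drawing $x_t\sim w_t$ and using $D_w$ in the scores. We replace the sampler and step 2 as follows.

*The sampler.* Let $p_t$ be the posterior proportional to the square root of the likelihood, as in [20]. Let $Q_t$ be the mixture with weights $p_t$, and put $\mathcal E=\sum_tD_{w_t}(Q_t,M)^2$.

Let $G_t$ be the sum over $M'\in\mathcal M$ of the square root of the likelihood ratio of $M'$ to $M$ after $t$ rounds. Then $G_0=|\mathcal M|$ and $G_T\ge1$. By convexity of $h^2$,
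$$\mathbb E\big[G_t/G_{t-1}\mid\text{past}\big]=1-\mathbb E_{M'\sim p_t}D_{w_t}(M',M)^2\le e^{-D_{w_t}(Q_t,M)^2}.$$
Hence $\mathbb Ee^{\mathcal E}\le|\mathcal M|$.

*The shortlist.* For any model $M'$, at most one eighth of the tracking rounds have $D_{w_t}(Q_t,M')^2$ above eight times its average. Sample $n$ of these rounds independently. By Hoeffding's inequality, more than a quarter of the sample is of this kind with probability at most $e^{-n/32}<1/|\mathcal M|$. So some list of $n$ rounds works for all $M'$ at once, and it can be found without knowing $M$. For $M'=M$, this is the conclusion of Lemma 9.

The derivation of (5) is unchanged, and Markov's inequality completes the proof. ∎

Theorem 12 yields any decision that is certified at $\hat Q$ within squared Hellinger radius $O\big(L^2\ln(|\mathcal M|/\delta)/T\big)$, where $L=\log_2\ln|\mathcal M|+O(1)$. The corresponding radius in [8] is of order $\ln(1/\delta)\ln(|\mathcal M|/\delta)/T$. The dependence on $\ln(1/\delta)$ thus improves from quadratic to linear.
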